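\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{CC}(\R^d)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of the Preimage Formula for Relaxed One-Sided Lipschitz Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, Mordukhovich and Rieger represented the preimages of an upper semicontinuous relaxed one-sided Lipschitz mapping with negative constant as intersections of unions of balls. We give a shorter, self-contained proof under the same assumptions. Once membership in a ball is written as a scalar inequality, one inclusion is the definition of the relaxed one-sided Lipschitz property. The other is a one-line estimate at the nearest point of an enlarged image. The same inequality gives the extreme point version of the formula without further lemmas, and it leads to affirmative answers to two localization questions raised by those authors.
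\end{abstract}

\noindent\textbf{Keywords:} Set-valued mapping, relaxed one-sided Lipschitz property, preimage formula, nearest point, Minty's trick\\
\noindent\textbf{MSC codes:} 49J53, 47H04

\section{Introduction}

One-sided estimates are a standard substitute for Lipschitz continuity in the stability theory and numerical analysis of differential inclusions. The {\em relaxed one-sided Lipschitz property}, due to Donchev \cite{D96}, is an estimate of this kind for set-valued mappings $F$. When its constant is {\em negative}, it also governs the algebraic inclusion $\bar y\in F(x)$. Solvability of this inclusion was studied in \cite{D02,D04}. Beyn and Rieger \cite{BR10,BR15} located a solution in an explicit ball, and Rieger and Weth \cite{RW} carried this over to Hilbert spaces. Eberhard, Mordukhovich and Rieger \cite[Theorem~5]{EMR} then described the {\em whole} solution set as an intersection of unions of such balls.

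Our purpose is to simplify their proof, which is the only one known to us. It treats the two inclusions by separate computations. For the harder one, it separates $\bar y$ from an image $F(z)$ with a margin and transfers half of that margin to a nearby image. It then parametrizes each of the resulting balls and estimates a second linear functional on it, in order to separate the ball from $z$.

We make two changes. First, we use the description of the balls by a scalar inequality {\em in both directions}. This removes the parametrization and the second separation, which form the longest computation of the original proof. Second, we {\em enlarge} $F(z)$ before choosing a direction. The enlarged set already contains the nearby images, so there is no margin to transfer, and its point nearest to $\bar y$ replaces the appeal to the separation theorem. What remains is the single chain of inequalities \eqref{chain}.

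The ingredients are classical, and the gain lies in their arrangement. The description of the balls is Thales' theorem. It appears in the proof of the solvability theorem of \cite{BR15} and in the proofs of \cite[Lemmas~3 and~8]{EMR}, and it underlies the ``flowers'' of Milman, Milman and Rotem \cite{MMR}. Testing an inequality at $z+tv$ for small $t>0$ is Minty's trick from the theory of maximal monotone operators; see \cite{Minty,Phelps}. The proof in \cite{EMR} uses a test point of this form too.

Section~\ref{prel} fixes the notation, and Section~\ref{formula} proves the formula. Section~\ref{spec}, on which that proof does not depend, shows which balls and which base points can be discarded. Section~\ref{conc} contains closing remarks.

\section{Preliminaries}\label{prel}

We keep the notation of \cite{EMR}. Thus $\R^d$ is Euclidean, $\CC$ is the family of its nonempty convex compact subsets, and
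\[B_r(X)=B(X,r)=\{x\in\R^d:\,\dist(x,X)\le r\},\]
with $\dist(x,\emptyset)=\infty$. The {\em preimage} of $\bar y$ under $F:\R^d\to\CC$ is $F^{-1}(\bar y)=\{z\in\R^d:\,\bar y\in F(z)\}$. We call $F$ {\em upper semicontinuous} if, given $z\in\R^d$ and $\eps>0$, we have $F(x)\subset B_\eps(F(z))$ for all $x$ sufficiently close to $z$.

\begin{definition}[relaxed one-sided Lipschitz property]\label{rosl}
A mapping $F:\R^d\to\CC$ is {\sc $\ell$-relaxed one-sided Lipschitz} if, whenever $x,z\in\R^d$ and $w\in F(z)$, some $y\in F(x)$ satisfies
\[\langle y-w,x-z\rangle\le\ell\|x-z\|^2.\]
\end{definition}

We need one elementary fact. If $\bar y+v$ is a point of $K\in\CC$ nearest to $\bar y$, then
\begin{equation}\label{nearest}
\|v\|^2\le\langle y-\bar y,v\rangle\quad\mbox{for all }y\in K.
\end{equation}
Indeed, since $K$ is convex, the function $s\mapsto\|v+s(y-\bar y-v)\|^2$ on $[0,1]$ is smallest at $s=0$. Hence its derivative there, $2\langle y-\bar y-v,v\rangle$, is nonnegative.

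\section{Short proof of the formula for preimages}\label{formula}

From now on $\ell<0$ and $\bar y\in\R^d$ are arbitrary but fixed. The sets in the formula are
\[D(x,y)=B\Big(x+\frac{1}{2\ell}(\bar y-y),\frac{1}{2|\ell|}\|\bar y-y\|\Big),\qquad
G_F(x,\bar y)=\bigcup_{y\in F(x)}D(x,y).\]

\begin{lemma}[membership in a ball]\label{ball}
For all $x,y,z\in\R^d$,
\[z\in D(x,y)\iff\langle y-\bar y,x-z\rangle\le\ell\|x-z\|^2.\]
\end{lemma}

\begin{proof}
With $u=\frac{1}{2\ell}(\bar y-y)$, the left side says that $\|x-z+u\|^2\le\|u\|^2$, that is, $2\langle u,x-z\rangle\le-\|x-z\|^2$. Multiply by $-\ell>0$.
\end{proof}

We can now prove \cite[Theorem~5]{EMR}.

\begin{theorem}[preimage formula]\label{main}
If $F:\R^d\to\CC$ is upper semicontinuous and $\ell$-relaxed one-sided Lipschitz with $\ell<0$, then for every $\bar y\in\R^d$,
\[F^{-1}(\bar y)=\bigcap_{x\in\R^d}G_F(x,\bar y).\]
\end{theorem}

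\begin{proof}
By Lemma~\ref{ball}, the inclusion ``$\subset$'' is Definition~\ref{rosl} with $w=\bar y$.

Conversely, let $z$ lie in the intersection and let $\eps>0$. Let $\bar y+v$ be the point nearest to $\bar y$ in the convex compact set $K=B_\eps(F(z))$, and take $t>0$ so small that $F(z+tv)\subset K$. Then $z\in D(z+tv,y)$ for some $y\in K$, so \eqref{nearest} and Lemma~\ref{ball} give
\begin{equation}\label{chain}
\|v\|^2\le\langle y-\bar y,v\rangle\le\ell t\|v\|^2\le0.
\end{equation}
Thus $v=0$, that is, $\bar y\in B_\eps(F(z))$. Since $\eps$ is arbitrary and $F(z)$ is closed, $\bar y\in F(z)$.
\end{proof}

Inequality \eqref{nearest} is also the usual first step towards the separation theorem. The next example shows that some input of this kind is unavoidable.

\begin{example}[the formula implies strict separation]\rm
For $C\in\CC$ put
\[F(x)=\ell x+\argmin_{c\in C}\langle c,x\rangle.\]
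The second summand has closed graph and takes its values in $C$, so $F$ is upper semicontinuous. Minimizers $c,c'$ belonging to $x,x'$ satisfy $\langle c-c',x-x'\rangle\le0$, so $F$ is $\ell$-relaxed one-sided Lipschitz. We have $F(0)=C$, and Lemma~\ref{ball} shows that $0\in G_F(x,\bar y)$ exactly when $\min_{c\in C}\langle c-\bar y,x\rangle\le0$. At the point $z=0$, Theorem~\ref{main} therefore says that every $\bar y\notin C$ is strictly separated from $C$ by a linear functional.
\end{example}

\section{Specifications of the preimage formula}\label{spec}

Lemma~\ref{ball} also lets us reduce both index sets in the formula. We start with the union. The next statement is \cite[Theorem~11]{EMR}, where it is derived from four lemmas. As in \cite[Lemma~8]{EMR}, we minimize an affine function. Breaking ties by the familiar farthest point argument then produces the required extreme point at once. We write $\ext$ for the set of extreme points and $\co$ for the convex hull.

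\begin{theorem}[reduction to outward facing extreme points]\label{extreme}
Let $F:\R^d\to\CC$ and $x\in\R^d$, and put $\widehat C=\co(F(x)\cup\{\bar y\})$. Then
\[G_F(x,\bar y)=\bigcup_{y\in\ext(F(x))\cap\ext(\widehat C)}D(x,y).\]
\end{theorem}

\begin{proof}
Only ``$\subset$'' needs proof. Let $z\in G_F(x,\bar y)$, and let $m$ be the minimum of $g(y)=\langle y-\bar y,x-z\rangle$ over $F(x)$. Among the minimizers choose $y^*$ farthest from $\bar y$, and put $r=\|y^*-\bar y\|$. By Lemma~\ref{ball}, $m\le\ell\|x-z\|^2\le0$ and $z\in D(x,y^*)$.

Each $a\in\widehat C$ has the form $\bar y+\mu(y-\bar y)$ with $y\in F(x)$ and $\mu\in[0,1]$, so $g(a)=\mu g(y)\ge\mu m\ge m$. If $g(a)=m$, then $\mu=0$ or $g(y)=m$, and in both cases $a\in B(\bar y,r)$. Now suppose that $y^*$ is the midpoint of $a,b\in\widehat C$. Then $g(a)=g(b)=m$, so $a,b\in B(\bar y,r)$. Their midpoint is at distance $r$ from $\bar y$, which forces $a=b$. Hence $y^*$ is extreme in $\widehat C$, and so also in its subset $F(x)$.
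\end{proof}

We turn to the intersection. After \cite[Example~6]{EMR} it is asked whether base points $x$ near the preimage always suffice, and whether base points in the preimage suffice when $F$ is continuous. Both answers are affirmative. Following Beyn and Rieger \cite{BR15}, we cut the images of $F$ by half-spaces and apply Kakutani's theorem \cite{Kakutani}: a set-valued mapping of a nonempty convex compact subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.

\begin{theorem}[localized preimage formula]\label{local}
Under the assumptions of Theorem~\ref{main}, the set $S=F^{-1}(\bar y)$ satisfies
\begin{itemize}
\item[\rm(i)] $S=\bigcap_{x\in B_\eps(S)}G_F(x,\bar y)$ for every $\eps>0$;
\item[\rm(ii)] $S=\bigcap_{x\in S}G_F(x,\bar y)$ if $F$ is continuous in the Hausdorff metric.
\end{itemize}
\end{theorem}

\begin{proof}
The inclusions ``$\subset$'' follow from Theorem~\ref{main}. Let $z$ lie in the intersection in (i) or (ii), and put
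\[h(x)=\min_{y\in F(x)}\langle y-\bar y,x-z\rangle-\ell\|x-z\|^2.\]
By Lemma~\ref{ball}, $h\le0$ on $B_\eps(S)$ in case (i), and $h\le0$ on $S$ in case (ii). Fix $w\in F(z)$ and set $c=\|w-\bar y\|$. Definition~\ref{rosl} gives $h(x)\le c\|x-z\|$ for all $x$. Hence there is a continuous function $\varphi:\R^d\to\R$ with
\[h(x)\le\varphi(x)\le c\|x-z\|\ \mbox{ for all }x,\qquad\varphi\le0\ \mbox{ on }S.\]
Namely, take $\varphi(x)=c\|x-z\|\min\{1,\dist(x,S)/\eps\}$ in case (i), and $\varphi=h$ in case (ii). The mapping
\[H(x)=\big\{y\in F(x):\,\langle y-\bar y,x-z\rangle\le\ell\|x-z\|^2+\varphi(x)\big\}\]
has convex values, which are nonempty because $h\le\varphi$. Being upper semicontinuous with compact values, $F$ has closed graph and is bounded on compact sets. The same then holds for $H$.

Choose $R>c/|\ell|$, let $P$ be the nearest point mapping onto $X=B(z,R)$, and let $Y$ be a closed ball containing $H(X)$. Kakutani's theorem, applied on $X\times Y$ to $(x,y)\mapsto\{P(x+y-\bar y)\}\times H(x)$, gives a pair with
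\[x=P(x+y-\bar y),\qquad y\in H(x).\]
If $y\ne\bar y$, the first relation forces $\|x-z\|=R$ and $y-\bar y=\lambda(x-z)$ with $\lambda>0$. The second then yields the contradiction $0<\lambda R^2\le\ell R^2+cR<0$. Therefore $\bar y\in H(x)$. This means that $x\in S$ and $0\le\ell\|x-z\|^2+\varphi(x)$. Since $\varphi(x)\le0$ and $\ell<0$, we conclude that $z=x\in S$.
\end{proof}

Continuity cannot be dropped from (ii), as \cite[Example~6]{EMR} shows.

\section{Conclusions}\label{conc}

Read through Lemma~\ref{ball}, the preimage formula is a maximality statement: a pair $(z,\bar y)$ that satisfies the relaxed one-sided Lipschitz inequality against every image of $F$ already belongs to the graph of $F$. Its proof needs only the expansion of a square and the nearest point inequality. Compactness serves only to provide the nearest point and the closedness of $F(z)$, so the same proof covers mappings with nonempty closed convex values in a real Hilbert space. The proof of Theorem~\ref{local}, by contrast, uses finite dimension through Kakutani's theorem, and we do not know whether that result extends to Hilbert spaces without a compactness assumption.

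\end{document}
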